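\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\lmax}{\lambda^{\mathrm{max}}}

\title{Simplifying the Convergence Proof for Warm Starts\\
in Iterative Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warm starting the linear system solvers of an iterative Gaussian process
requires the same probe vectors to be used at every optimisation step.
Lin et al.\ (2024) bound the resulting loss in marginal likelihood using
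a net of the sphere, Orlicz norm inequalities and Bernstein's inequality.
This paper gives a short proof which uses none of these and imports no
concentration result. It has two ingredients:
(i) a quadratic form is large on two small balls along its leading eigenvector,
so its maximum is controlled by an average, and
(ii) in a fixed direction, the required exponential moment follows from
Taylor series and one Gaussian integral.
The proof covers every number of probe vectors, has explicit constants, and
improves the factor $n\log(9d/2\delta)$ of the original bound to
$n\log 4+\log(1/\delta)$, for $n$ data examples, $d$ hyperparameters and
failure probability $\delta$.
\end{abstract}

\section{Introduction}
The hyperparameters of a Gaussian process (GP) are usually chosen by gradient
ascent on the marginal likelihood. On large datasets, the gradient is estimated
by solving linear systems whose right-hand sides are random probe vectors.
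Lin et al.\ \cite{lin} keep these vectors fixed, so that each solve can be
\emph{warm started} at the previous solution. The estimation error then no
longer averages out over the optimisation steps. Their main theorem shows that
the loss in marginal likelihood nevertheless vanishes as the number of probe
vectors grows, and gives a rate. An earlier version \cite{workshop} required
exponentially many probe vectors in the size of the dataset.

The difficulty lies in controlling the sample covariance of the probe vectors
in all directions at once. This is a classical problem, and its short solutions
are of two kinds. Discretisation arguments \cite[Theorem~4.6.1]{vershynin},
including that of Lin et al., take a union bound over a net of the sphere.
Averaging arguments compare a maximum with an integral, as Barvinok
\cite{barvinok} does for polynomials. The two closest to this paper are those
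of Zhivotovskiy \cite[Proposition~2]{zhivotovskiy}, who applies the
PAC-Bayesian method to small balls inside a larger ball, and Bahmani
\cite[Lemma~1 and Theorem~3]{bahmani}, who tests the matrix on a Gaussian
vector. Further afield, Webb and Lynch-Davies \cite{webb} obtain sharp leading
constants with a longer barrier argument, and Saibaba and Ipsen \cite{saibaba}
analyse fixed probe vectors by nets and chaining over the parameter domain.

In this paper, we combine Bahmani's single test vector with Zhivotovskiy's small
balls. An elementary inequality, valid at every point of two such balls, makes
the other tools of both arguments unnecessary. Our contributions are as follows:
\begin{itemize}
\item We give a \textbf{self-contained proof} of the quantitative theorem of
Lin et al.\ from two short lemmas.
\item We obtain \textbf{explicit constants} and a smaller bound, together with
a gradient estimate which is \textbf{uniform in the hyperparameters}.
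\item We \textbf{correct one exponent}. The sub-gaussian norm of the probe
entries must appear squared, as a one-dimensional example shows. For any fixed
distribution of the entries, this only affects a constant.
\end{itemize}

\section{Marginal Likelihood Optimisation with Fixed Probe Vectors}
\label{sec:background}
Let $y\in\R^n$ be the targets, and let $H_\theta\in\R^{n\times n}$ be the kernel
matrix plus observation noise. It is positive-definite and continuously
differentiable in the hyperparameters $\theta\in\Theta\subseteq\R^d$. We write
$\partial_k=\partial/\partial\theta_k$ and
$A_k(\theta)=H_\theta^{-1}\partial_kH_\theta$.

\paragraph{Exact and Estimated Gradients}
The marginal likelihood
$\cL(\theta)=-\frac12y^\T H_\theta^{-1}y-\frac12\log\det H_\theta-\frac n2\log2\pi$
has partial derivatives
\begin{equation}\label{eq:grad}
\partial_k\cL(\theta)
=\frac12y^\T H_\theta^{-1}(\partial_kH_\theta)H_\theta^{-1}y
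-\frac12\tr A_k(\theta).
\end{equation}
Estimating the trace with probe vectors $z_1,\dots,z_s\in\R^n$, drawn once and
shared by all $\theta$, gives
\begin{equation}\label{eq:est}
\tilde g_k(\theta)
=\frac12y^\T H_\theta^{-1}(\partial_kH_\theta)H_\theta^{-1}y
-\frac1{2s}\sum_{j=1}^sz_j^\T A_k(\theta)z_j.
\end{equation}
As in the analysis of \cite{lin}, linear systems are taken to be solved exactly.

\paragraph{The Error Matrix}
Subtracting \eqref{eq:grad} from \eqref{eq:est} yields
\begin{equation}\label{eq:error}
\tilde g_k(\theta)-\partial_k\cL(\theta)=-\frac12\tr\big(A_k(\theta)M\big),
\qquad M=\frac1s\sum_{j=1}^sz_jz_j^\T-I.
\end{equation}
All randomness is thus contained in one symmetric matrix, which depends on
neither $\theta$ nor $k$. We retain this reduction, and the final comparison of
the two optima, from Lin et al.

\section{Bounding the Bias of Warm Starts}
The result below is Theorem~1 of \cite{lin}, with the rate from Appendix~A.3 of
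that paper in a sharper form.

\begin{theorem}[informal]\label{thm:informal}
Let $\theta^*$ maximise $\cL$, and let $\tilde\theta^*$ maximise an objective
with gradient $\tilde g$. Under the assumptions of \cite{lin}, with probability
at least $1-\delta$, the loss $\cL(\theta^*)-\cL(\tilde\theta^*)$ is at most a
multiple of $\max(\sqrt r,r)$, where $r=(n\log4+\log(1/\delta))/s$. In
particular, it tends to zero in probability as $s\to\infty$.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}, and
Appendix~\ref{apd:proof} contains the entire proof.

\paragraph{Why Is No Net Needed?}
Let $u$ be uniform on the unit ball. Whatever $M$ is, we have
$|u^\T Mu|\ge\op M/4$ with probability at least $2\cdot4^{-n}$. An exponential
moment of $\op M/4$ therefore exceeds the corresponding moment of $u^\T Mu$ by a
factor of at most $4^n$. Since $u$ is independent of the probe vectors, it can
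be held fixed, and then $u^\T Mu$ is an average of $s$ independent scalars.

\paragraph{Comparison with Existing Arguments}
Table~\ref{tab:tools} lists what each route to a bound on $\op M$ relies on.
Our balls are placed after $M$ is known, so nothing has to be covered or packed.
The lower bound holds at each of their points, so there is no change of measure
and no second test vector. The test vector is bounded, so exponential moments
exist and factorise over the probe vectors. The additional tools of
\cite{zhivotovskiy,bahmani} also give effective rank bounds for general
covariances, which are not needed here.

\begin{table}[ht]
\centering\small
\caption{Ingredients used to bound $\op M$. The second and third arguments
start from assumptions on the linear forms $u^\T z_j$, which must also be verified.}
\label{tab:tools}
\begin{tabular}{p{2.7cm}p{5.2cm}p{5.4cm}}
\toprule
& From one direction to all & One direction\\
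\midrule
Lin et al.\ \cite{lin} &
Size of a net, operator norm on a net, union bound &
Orlicz norms of sums and squares, centring, Bernstein's inequality\\[2pt]
Zhivotovskiy \cite{zhivotovskiy} &
Variational formula for relative entropy, pairs of test vectors &
Orlicz norms of products, centring, sub-exponential moment bound\\[2pt]
Bahmani \cite{bahmani} &
Anti-concentration by coupling, moments of Gaussian norms &
Symmetrisation, Lata{\l}a's moment inequality\\[2pt]
This paper &
A quadratic inequality on two balls &
Taylor series, one Gaussian integral\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The guarantee for warm starts follows from averaging over one test vector and
applying Markov's inequality once. The argument keeps the assumptions of
Lin et al., including that the estimated gradient field is conservative. That
assumption enters only in the comparison of optima, and the uniform gradient
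bound holds without it.

\appendix
\section{Mathematical Derivations}
Appendix~\ref{apd:proof} proves the main theorem, and
Appendix~\ref{apd:pathwise} transfers it to the pathwise estimator.

\subsection{Convergence with Fixed Probe Vectors}
\label{apd:proof}

\paragraph{Notation}
We use the setting of Section~\ref{sec:background}. The Euclidean norm is
$\|\cdot\|$, the spectral norm is $\op{\cdot}$, and $\Delta\Theta$ is the
Euclidean diameter of $\Theta$. For $\delta\in(0,1)$, we set
\[
r=\frac{n\log4+\log(1/\delta)}{s}.
\]

\begin{definition}[Sub-gaussian norm]
For a real random variable $X$, let
$\|X\|_{\psi_2}=\inf\{c>0:\E\exp(X^2/c^2)\le2\}$. By monotone convergence,
$\|X\|_{\psi_2}\le\sigma$ implies $\E\exp(X^2/\sigma^2)\le2$.
\end{definition}

\begin{theorem}\label{thm:gradient}
Let the entries $z_{ji}$ of the probe vectors be independent, with mean zero,
variance one and $\|z_{ji}\|_{\psi_2}\le\sigma$. Suppose that the singular
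values of $A_k(\theta)$ sum to at most $\lmax$ for all $k$ and all
$\theta\in\Theta$. Then, with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}\|\tilde g(\theta)-\nabla\cL(\theta)\|_\infty
\le24\,\sigma^2\lmax\max(\sqrt r,r).
\]
\end{theorem}

We need two lemmas. The first is deterministic and takes the place of the net.

\begin{lemma}[One test vector]\label{lem:test}
Let $u$ be uniform on the unit ball of $\R^n$. For every symmetric
$M\in\R^{n\times n}$ and every $a\ge0$,
\[
\exp\big(a\op M/4\big)\le4^n\,\E_u\cosh\big(a\,u^\T Mu\big).
\]
\end{lemma}
\begin{proof}
Let $x$ be a unit eigenvector with eigenvalue $\pm\op M$. The two balls of
radius $\frac14$ centred at $\pm\frac34x$ are disjoint and lie in the unit ball,
so $u$ falls in their union with probability $2\cdot4^{-n}$. Write such a point
as $u=\alpha x+w$ with $w\perp x$. Then $|\alpha|\ge\frac12$ and
\[
\|w\|^2\le\tfrac1{16}-\big(|\alpha|-\tfrac34\big)^2
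=\big(|\alpha|-\tfrac12\big)\big(1-|\alpha|\big)\le\alpha^2-\tfrac14.
\]
Since $x^\T Mw=0$, it follows that
$|u^\T Mu|\ge(\alpha^2-\|w\|^2)\op M\ge\op M/4$. Hence
$\cosh(a\,u^\T Mu)\ge\frac12\exp(a\op M/4)$ on the two balls, and integrating
proves the claim.
\end{proof}

The second lemma consists of standard scalar calculations
(compare \cite[Chapter~2]{vershynin}, and \cite{hsu} for the auxiliary
Gaussian), which we give in full.

\begin{lemma}[One direction]\label{lem:direction}
Let $M$ be as in \eqref{eq:error}, with probe vectors as in
Theorem~\ref{thm:gradient}. For fixed $\|u\|\le1$ and $|t|\le1$,
\[
\E\exp\Big(\frac{ts}{8\sigma^2}\,u^\T Mu\Big)\le e^{st^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\xi=z_{ji}/\sigma$ and $b\in\R$. Taylor's theorem gives
$e^{b\xi}\le1+b\xi+\frac12b^2\xi^2e^{|b\xi|}$. Using
$|b\xi|\le(b^2+\xi^2)/2$ and $\xi^2\le2\sinh(\xi^2/2)$, we obtain
\[
\E e^{b\xi}\le1+\tfrac12b^2e^{b^2/2}\,\E\big[e^{\xi^2}-1\big]
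\le\big(1+\tfrac12b^2\big)e^{b^2/2}\le e^{b^2}.
\]
By independence of the entries, $X_j=u^\T z_j/\sigma$ satisfies
$\E e^{bX_j}\le e^{b^2\|u\|^2}\le e^{b^2}$. Put $W_j=X_j^2/8$, and let $\gamma$
be an independent standard Gaussian variable. Integrating $e^{\gamma X_j/2}$ in
both orders gives
\[
\E e^{W_j}=\E e^{\gamma X_j/2}\le\E e^{\gamma^2/4}=\sqrt2.
\]
Since $W_j\ge0$ and $|t|\le1$, comparing power series shows that
$e^{tW_j}\le1+tW_j+t^2(e^{W_j}-1)$. Therefore
\[
\E e^{tW_j}\le1+t\,\E W_j+t^2/2\le\exp\big(t\,\E W_j+t^2/2\big).
\]
Finally, $\frac{s}{8\sigma^2}u^\T Mu=\sum_{j=1}^s(W_j-\E W_j)$, and the summands
are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Let $t=\min(1,\sqrt r)$. Then
\begin{align*}
\E\exp\Big(\frac{ts}{32\sigma^2}\op M\Big)
&\le4^n\,\E_u\,\E\cosh\Big(\frac{ts}{8\sigma^2}\,u^\T Mu\Big)
&&\triangle\ \text{Lemma~\ref{lem:test} and Tonelli}\\
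&\le4^ne^{st^2/2}.
&&\triangle\ \text{Lemma~\ref{lem:direction} at $\pm t$}
\end{align*}
As $4^n/\delta=e^{sr}$, Markov's inequality shows that, with probability at
least $1-\delta$,
\[
\op M\le32\sigma^2\Big(\frac rt+\frac t2\Big)\le48\sigma^2\max(\sqrt r,r).
\]
For any $k$ and $\theta$, inserting a singular value decomposition
$A_k(\theta)=\sum_i\lambda_iq_ip_i^\T$ into \eqref{eq:error} gives
\begin{equation}\label{eq:deterministic}
|\tilde g_k(\theta)-\partial_k\cL(\theta)|
=\tfrac12\Big|\sum_i\lambda_i\,p_i^\T Mq_i\Big|\le\tfrac12\lmax\op M.
\end{equation}
The last two displays prove the theorem.
\end{proof}

Because Theorem~\ref{thm:gradient} holds for all $\theta$ on a single event, it
may be applied at a point which depends on the probe vectors. This yields the
formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:gradient}, let $\Theta$ be convex, closed and
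bounded, and let $\tilde g$ be conservative, say $\tilde g=\nabla\tilde\cL$.
Let $\theta^*$ and $\tilde\theta^*$ maximise $\cL$ and $\tilde\cL$ over
$\Theta$, respectively. Then, with probability at least $1-\delta$,
\[
\cL(\tilde\theta^*)\ge\cL(\theta^*)
-24\,\sigma^2\lmax\,\Delta\Theta\sqrt d\,\max(\sqrt r,r).
\]
\end{theorem}
\begin{proof}
Let $F=\cL-\tilde\cL$. Since $\tilde\cL(\tilde\theta^*)\ge\tilde\cL(\theta^*)$,
the mean value theorem provides a point $\theta\in\Theta$ on the segment between
the two maximisers such that
\[
\cL(\theta^*)-\cL(\tilde\theta^*)\le F(\theta^*)-F(\tilde\theta^*)
=\nabla F(\theta)^\T(\theta^*-\tilde\theta^*)
\le\Delta\Theta\sqrt d\,\|\nabla F(\theta)\|_\infty.
\]
Now apply Theorem~\ref{thm:gradient}.
\end{proof}

\begin{remark}[Recovering the original statement]
The bound in \cite[Appendix~A.3]{lin} is
\[
\max(\sqrt\rho,\rho)\,C_2\,\sigma\,\lmax\Delta\Theta\sqrt d,
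\qquad\rho=\frac ns\,C_1\log\frac{9d}{2\delta}.
\]
Since $sr\le n\log(4/\delta)<n\log\frac{9d}{2\delta}$, Theorem~\ref{thm:main}
gives this bound for all $n$, $s$, $d$ and $\delta$, with $C_1=1$ and with
$24\sigma^2$ in place of $C_2\sigma$. For each fixed $\delta$, we have $r\to0$
as $s\to\infty$. Together with $\cL(\tilde\theta^*)\le\cL(\theta^*)$, this
proves convergence in probability.
\end{remark}

\begin{remark}[The square on $\sigma$ is necessary]
The proof in \cite{lin} bounds a sub-exponential norm by $C_2\sigma^2$, but then
enters $C_2\sigma$ into Bernstein's inequality. If $C_1$ and $C_2$ are to be
absolute constants, the square has to be restored. To see this, let $n=s=d=1$,
$H_\theta=\theta\in[1,2]$ and $y^2=1/p$ with $p\in(0,1)$. Let the probe equal
$\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. Then
$\lmax=\Delta\Theta=1$ and $\sigma^2=1/(p\log(1+1/p))$. With probability $p$,
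the probe is non-zero, so that $\tilde g(\theta)=(1-\theta)/(2p\theta^2)$ and
$\tilde\theta^*=1$. The loss is then at least
\[
\cL(2)-\cL(1)=\frac1{4p}-\frac{\log2}2.
\]
For $\delta=p/2$, a bound with the first power of $\sigma$ would be
$O(\sqrt{\log(1/p)/p})$, which is smaller than this as $p\to0$.
\end{remark}

\subsection{Extension to the Pathwise Estimator}
\label{apd:pathwise}
Following \cite[Appendix~A.4]{lin}, consider the probe vectors
$\hat z_j=H_\theta^{-1/2}z_j$, with $z_j$ fixed as above, and the trace estimate
$\frac1s\sum_j\hat z_j^\T(\partial_kH_\theta)\hat z_j$. Then \eqref{eq:error}
holds with $A_k$ replaced by
$B_k=H_\theta^{-1/2}(\partial_kH_\theta)H_\theta^{-1/2}$. This matrix is
symmetric and similar to $A_k$, so its singular values are the moduli of the
eigenvalues of $A_k$. For any square matrix, the sum of the moduli of the
eigenvalues is at most the sum of the singular values \cite{weyl}. Hence
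\eqref{eq:deterministic} still holds, and so do Theorems~\ref{thm:gradient}
and~\ref{thm:main}, with the same constants.

If the vectors $z_j$ are only pairwise independent, each entry of $M$ has
variance $O(1/s)$. Convergence in probability then follows, for either
estimator, from Chebyshev's inequality, \eqref{eq:deterministic} and the proof
of Theorem~\ref{thm:main}.

\end{document}
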